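# A Feature-Budgeted Random Forest Is Universally Consistent If and Only If All Features Cost the Same

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature-budgeted random forest of Nan, Wang and Saligrama grows its trees by minimax cost-weighted impurity splits and comes with a guarantee on acquisition cost. We ask what it learns from continuous features as the sample grows. With any admissible impurity, it never acquires a feature costing more than twice the cheapest one. Any smaller price gap still makes it inconsistent, for every admissible impurity of the class counts, every pruning rule and every number of trees. In the other direction, its threshold-Pairs trees asymptotically match the best classifier on the cheapest features, for every distribution with a density. Consequently, with its threshold chosen by validation, the forest is universally consistent exactly when all feature costs are equal.

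## 1 Introduction

When features must be paid for at prediction time, a learner has to decide whether a better feature is worth its higher price. BudgetRF (Nan et al., 2015) makes this decision greedily. Its subroutine GreedyTree divides the cost of each feature by the impurity reduction in the worse child, and splits on the feature with the smallest ratio. For *admissible* impurity functions, Nan et al. bound the max-cost of the resulting tree by $O(\log n)$ times the optimum, provided that the optimal tree reuses no feature on a path.

That guarantee concerns the cost of fitting the training set. We ask a different question: *given enough data and enough budget, does the forest learn the best classifier?* We answer it for two classes, continuous features and decision stumps.

1. No feature costing more than twice the cheapest is ever acquired, however informative it is (Theorem 2.2).
2. If one feature costs more than another by any margin, there is a noiseless problem on which the forest misses almost every positive example. Changing the class-count impurity, pruning and adding trees do not help (Theorem 2.6).
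3. With the threshold-Pairs impurity, a tree asymptotically does at least as well as the best classifier on the cheapest features. The labels may depend on these features in any way, including through parities (Theorem 2.8).

Together these give the characterization in the title (Theorem 2.9).

All three results come from one property of minimax splits: even a feature that is pure noise can halve the impurity of both children. Weakly informative features therefore have nearly equal gains, and any fixed price gap decides among them. When prices are equal, sampling fluctuations decide instead. We show that these fluctuations eventually force the tree to split on every feature.

**Related Work:** Cost guarantees for greedy trees go back to work on function evaluation (Moshkov, 2010; Cicalese et al., 2014), which does not consider test error. Nan et al. (2016) report that Pairs tends to give cheaper but less accurate forests than entropy. We know of no earlier consistency analysis of cost-weighted splits.

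Without costs, the classical universally consistent trees use cyclic coordinates, random coordinates or lookahead (Devroye et al., 1996; Biau and Devroye, 2013). Greedy forests can be inconsistent (Biau et al., 2008). Standard positive results for greedy splits assume an additive model (Scornet et al., 2015; Klusowski and Tian, 2024) or sufficient impurity decrease (Chi et al., 2022).

The closest work is that of Zhang and Luo (2025), who study minimax splits for variance and entropy. They observe that minimax variance splits halve the impurity, and they prove risk bounds for cyclic and randomized coordinate choices. Their bound for the cyclic rule fails when the tree chooses its own coordinates. Our trees do choose their own coordinates, using the labels of a bootstrap sample.

We borrow three techniques. Lemma 2.4 is a sample compression argument (Littlestone and Warmuth, 1986). Counting the cells that meet a hyperplane comes from the analysis of median trees (Devroye et al., 1996, Chapter 20). Coupling a tree with one grown on fewer features was used for lower bounds by Tan et al. (2024).

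## 2 Consistency of the Feature-Budgeted Random Forest

Let $(X,Y)\sim H$ take values in $\mathbb R^m\times\{0,1\}$, where $X$ has a density. Feature $t$ has cost $c(t)>0$, and $c_{\min}$ is the smallest cost. We observe $n$ independent draws from $H$. Almost surely, no two of them agree in any coordinate.

Write $\mathrm{err}(g)=H(g(X)\ne Y)$. Let $\mathrm{err}^*$ be the Bayes error, and let $\mathrm{err}^*_{\rm cheap}$ be the least error of a classifier that uses only the features of cost $c_{\min}$. A learning rule is *universally consistent* if its expected error tends to $\mathrm{err}^*$ for every such $H$.

### 2.1 The Algorithm

**During Training:** Each tree is grown on a bootstrap sample $S$ containing $w_i$ copies of training point $i$. We call the copies *examples* and ignore points with $w_i=0$. The weights sum to $n$, are independent of the data, and satisfy

$$E w_i^2\le 2,\qquad E w_i^3\le 5,\qquad E[w_i\mathbf 1\{w_i>W\}]\le 1/W!\quad (W=1,2,\dots). \tag{1}$$

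The proofs also apply without resampling, when every $w_i$ is 1.

We identify a node $G$ with both its box in $\mathbb R^m$ and its set of examples. Its class counts are $a(G)$ for class 0 and $b(G)$ for class 1, and its size is $|G|=a(G)+b(G)$.

**Definition.** An impurity $F$ is *admissible* if it is non-negative, zero on single-class sets, monotone, of polynomial growth, and supermodular:
$$F(G)+F(G')\le F(G\cup G')+F(G\cap G').$$
Let $\mathcal F_d$ consist of the admissible impurities $F(G)=f(a(G),b(G))$ whose nonzero values lie in $[1,|G|^d]$.

After scaling, each Powers or polynomial impurity of Nan et al. lies in some $\mathcal F_d$. For integer $\alpha\ge0$, the class $\mathcal F_2$ contains their threshold-Pairs impurity

$$F_\alpha=\big[[a-\alpha]_+[b-\alpha]_+-\alpha^2\big]_+=[ab-\alpha(a+b)]_+.$$

Throughout, $C$ denotes a constant depending only on $m$ and $d$.

A node with $F(G)=0$ is a leaf. Otherwise, let $\sigma_t(G)$ be the minimum, over stumps on feature $t$, of the larger child impurity. GreedyTree splits on the feature minimizing

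$$R(t)=\frac{c(t)}{F(G)-\sigma_t(G)}.$$

We break ties between features by index. To place the threshold, order the points of $G$ by feature $t$ and call the first point $i$ with $F(G_{\le i})\ge F(G_{>i})$ the *pivot*. By monotonicity, one of the stumps $x_t<X_{i,t}$ and $x_t\le X_{i,t}$ attains $\sigma_t(G)$. We use that stump, preferring the first in a tie.

**During Prediction:** Each leaf predicts its majority class, and the forest takes a majority vote of its first $K\ge1$ trees. We let $K$ depend on the data in any way, which covers stopping at a budget. When several candidate forests are grown, they share one sequence of bootstrap samples.

To handle a random $K$, note that the running averages of an exchangeable sequence $Z_1,Z_2,\ldots\in[0,1]$ form a reverse martingale. Doob's $L^2$ inequality gives

$$E\sup_K\frac1K\sum_{j\le K}Z_j\le 2\sqrt{EZ_1}. \tag{2}$$

### 2.2 Bounding the Price of Each Split

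We first show that every feature makes substantial progress, whether or not it is related to the label.

**Lemma 2.1.** *If $F$ is admissible and $F(G)>0$, then $\sigma_t(G)\le F(G)/2$ for every $t$.*

**Proof.** Order the points by feature $t$, and let $i$ be the first with $F(G_{\le i})>F(G)/2$. Then $F(G_{<i})\le F(G)/2$. The intersection of $G_{\le i}$ and $G_{\ge i}$ consists of copies of one point, so it has zero impurity. Supermodularity gives $F(G_{\ge i})\le F(G)-F(G_{\le i})<F(G)/2$. ∎

**Theorem 2.2.** *With any admissible impurity, BudgetRF almost surely never acquires a feature with $c(t)>2c_{\min}$. The constant 2 cannot be lowered.*

**Proof.** Such a feature has $R(t)>2c_{\min}/F(G)$. By Lemma 2.1, a cheapest feature has risk at most $2c_{\min}/F(G)$.

For sharpness, take $F_0$ and three examples whose labels read $0,1,0$ in the order of the cheap feature. That feature has gain 1, while a feature separating the classes has gain 2. ∎

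For example, let $X$ be uniform on $[0,1]^2$, let $Y=\mathbf 1\{X_2>1/2\}$, and let $c(2)=3c(1)$. A single stump is perfect, but the forest has error $1/2$ at every sample size.

Lemma 2.1 also limits the size of the tree, which lets us pass from the sample to $H$.

**Lemma 2.3.** *Let $F\in\mathcal F_d$ and $s\ge2$. The tree has at most $Cn(\log s)/s$ internal nodes of size at least $s$, and at most $Cb(S)\log s$ internal nodes of smaller size.*

**Proof.** For each $r$, the maximal nodes with size in $[r,2r)$ are disjoint, so there are at most $n/r$ of them. Below each one, the nodes of size at least $r$ form a path. Impurity at least halves at every split, so this path has at most $1+d\log_2(2r)$ internal nodes. Summing over $r=s,2s,4s,\dots$ proves the first claim.

Every internal node contains a class-1 example. Each example lies in at most $1+d\log_2 s$ internal nodes of size below $s$, which proves the second claim. ∎

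Let $H_w$ be the empirical distribution of $S$. Consider all trees with at most $\theta n$ internal nodes in which each threshold passes through a point of its node. Define

$$\Delta(\theta)=\sup\,\big|H_w(X\in U,Y=y)-H(X\in U,Y=y)\big|,$$

where the supremum is over $y$ and over unions $U$ of leaves of any one such tree.

**Lemma 2.4.** *For $1/n\le\theta\le1$, we have $E\Delta(\theta)\le C\sqrt{\theta\log(e/\theta)}$.*

**Proof.** Put $M=\lfloor\theta n\rfloor$. Describe $(U,y)$ by the tree shape, the feature and type of inequality at each node, the selected leaves, the label $y$, and the multiset of indices of the threshold points.

We need not record which index belongs to which node. If the left subtree has $\ell$ internal nodes, then the root's point is the $(\ell+1)$st of the multiset in the order of the root's feature. The first $\ell$ belong to the left subtree, and we recurse. Hence there are at most $C^M\binom{n+M}{M}$ descriptions.

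Fix a description, and condition on the weights and the named points. This fixes $U$. The named points contribute at most $(M\sum w_i^2)^{1/2}/n$ to the deviation. The others contribute a centered sub-Gaussian variable with variance parameter at most $\sum w_i^2/n^2$. The maximal inequality for sub-Gaussian variables, followed by (1), proves the claim. ∎

### 2.3 Unequal Costs

Suppose that $c(2)\ge(1+\kappa)c(1)$ for some $\kappa>0$. Fix $\pi\in(0,1/2]$, and put

$$e(G)=b(G)-\pi|G|,\qquad J=\lfloor2/\kappa\rfloor+1,\qquad \zeta=\frac{\pi}{8J+4}.$$

The *median stump* on feature 1 sends left all points up to and including the first at which half of the node's examples are reached.

**Lemma 2.5.** *Let $F\in\mathcal F_d$, and suppose that $G$ is split on feature 2. Then at least one of the following holds.*

- *Some point of $G$ has weight above $\zeta|G|$.*
- *Some child $U$ of this split, or of the median stump on feature 1, has $|e(U)|>\zeta|G|$.*

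**Proof.** Suppose neither holds. Write $s=|G|$, $p=(1-\pi,\pi)$ and $\mathbf 1=(1,1)$, and note that $\zeta s\ge1$. The count vectors $(a,b)$ satisfy the following coordinatewise bounds.

- The larger child of the actual split has counts at least $\frac s2p-\zeta s\mathbf 1$.
- Both children of the median stump have counts at most $\frac s2p+2\zeta s\mathbf 1$.
- The node $G$ has counts at least $sp-2\zeta s\mathbf 1$.

Let $x=\lceil\frac s2p-\zeta s\mathbf 1\rceil$ and $h=\lceil3\zeta s\rceil$, so that $0\le x\le\frac s2p$ and $h\le4\zeta s$. Monotonicity gives $\sigma_2\ge f(x)$ and $\sigma_1\le f(x+h\mathbf 1)$.

By the choice of $\zeta$, the vector $x+Jh\mathbf 1$ is at most the count vector of $G$. By supermodularity, the sequence $f(x+jh\mathbf 1)$, $0\le j\le J$, has nondecreasing increments. Therefore

$$\sigma_1-\sigma_2\le F(G)/J<\kappa F(G)/2.$$

But $R(2)\le R(1)$ and Lemma 2.1 give $\sigma_1-\sigma_2\ge\kappa(F(G)-\sigma_1)\ge\kappa F(G)/2$, a contradiction. ∎

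For an integer $k\ge1$, let $H_{\pi,k}$ be the distribution in which $X$ is uniform on $[0,1]^m$ and $Y=1$ exactly when the fractional part of $kX_2$ is below $\pi$. Its Bayes error is zero.

**Theorem 2.6.** *Suppose $c(2)>c(1)$, and fix $d$ and $\varepsilon>0$. Allow each tree to use any $F\in\mathcal F_d$ and any pruning, chosen with knowledge of the data.*

*(a) For some $k$ and all large $n$, each tree has expected error at least $1/2-\varepsilon$ under $H_{1/2,k}$.*

*(b) For some $\pi$, $k$ and all large $n$, the forest labels a random class-1 test example from $H_{\pi,k}$ correctly with probability at most $\varepsilon$.*

**Proof.** Fix $\pi$ and a large $N$. In the unpruned tree, let $\mathcal A$ be the set of nodes of size above $N$ that are split on feature 2 and have no ancestor split on feature 2. These boxes are disjoint and span the whole range of $x_2$. We first bound their volume.

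By Lemma 2.3, their actual children are leaves of one tree with at most $Cn(\log N)/N$ internal nodes. The same is true of their median-stump children. Write $\Delta=\Delta(C(\log N)/N)$.

The population counterpart of $e(U)/n$ is $H(U,Y=1)-\pi H(U)$. For a union of leaves of either tree, the two differ by at most $\Delta$. The population quantity is zero for a median-stump child. For an actual child of $G$, its absolute value is at most $\mathrm{vol}(G)/k$. Sum Lemma 2.5 over $\mathcal A$, grouping each kind of child by the sign of $e$. This gives

$$\mathrm{vol}\Big(\bigcup\mathcal A\Big)\le 2\Delta+\frac1\zeta\Big(\frac1n\sum_iw_i\mathbf 1\{w_i>\zeta N\}+4\Delta+\frac2k\Big)=:Z_0.$$

Outside $\bigcup\mathcal A$, a line parallel to the second axis is not cut before it reaches a leaf or a node of size at most $N$. It therefore meets at most $N$ leaves, with or without pruning. An interval of length $\ell$ on this line has class-1 length at most $\pi\ell+1/k$. Integrating over lines, the tree's prediction $D$ satisfies

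$$H(D=1\mid Y=1)\le H(D=1)+Z,\qquad Z=Z_0+\frac N{\pi k}. \tag{3}$$

The variable $Z$ does not depend on $F$ or on the pruning. By (1) and Lemma 2.4, choosing first $N$ and then $k$ makes $EZ$ arbitrarily small for all large $n$. For $\pi=1/2$, inequality (3) rearranges to $\mathrm{err}(D)\ge1/2-Z$. This proves (a).

For (b), we have $b(S)\le2\pi n$ with probability tending to one. In that case the leaves labelled 1 contain at most $4\pi n$ examples. Also, Lemma 2.3 with $s=1/\pi$ bounds the number of internal nodes by $Cn\pi\log(1/\pi)$. Hence

$$H(D=1)\le4\pi+2\Delta\big(C\pi\log(1/\pi)\big).$$

Choose $\pi$ small, then $N$, then $k$. By (3), the true positive rate of the $j$th tree is at most a variable $Z_j\in[0,1]$ of arbitrarily small mean. This variable depends only on the training data and the $j$th bootstrap sample, so the $Z_j$ are exchangeable.

A majority vote for class 1 needs at least half of the trees. The forest's true positive rate is therefore at most $\frac2K\sum_{j\le K}Z_j$, and (2) completes the proof. ∎

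### 2.4 The Cheapest Features

We now allow arbitrary costs and take $F=F_\alpha$ with $\alpha$ fixed. Fix $\delta\in(0,1/2)$, put $\beta=\delta/8$, and fix an integer $N_0\ge8(\alpha+1)/\delta$. Call a node *mixed* if each class makes up at least a $\delta$ fraction of it.

A mixed node of size $s>N_0$ has $F_\alpha\ge\delta s^2/4$, so it is split. Removing one example lowers $F_\alpha$ by at most $s$. By Lemma 2.1, each child therefore has size between $\beta s$ and $(1-\beta)s$.

For $N_0\le N<n$, let $D_N$ be the tree stopped at the first nodes that are unmixed or have size at most $N$. Its leaves have size above $\beta N$, so it has at most $n/(\beta N)$ internal nodes.

Let $I$ be a uniformly random example of $S$. Among the nodes of size above $N$ on its path, let $r_t(N)$ count those split on feature $t$, and let $r_0(N)$ count those that are unmixed. When $r_0(N)=0$, let $V_N$ be the leaf of $D_N$ containing $I$. Then $\beta N<|V_N|\le N$. Probabilities below are over the data, the weights and $I$.

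At a split on feature $t$, a hyperplane $\{x_t=z\}$ meets at most one child. At a mixed node of size above $N$, the example $I$ enters that child with conditional probability at most $1-\beta$. Thus

$$P\big(r_0(N)=0,\ r_t(N)\ge\rho,\ V_N\text{ meets }\{x_t=z\}\big)\le(1-\beta)^\rho. \tag{4}$$

The key lemma says that a mixed path cannot neglect any cheapest feature. Its proof is in the Appendix.

**Lemma 2.7.** *If $c(t)=c_{\min}$, then for every $\rho$,*
$$P\big(r_0(N_0)=0,\ r_t(N_0)\le\rho\big)\to0\qquad\text{as }n\to\infty.$$

**Theorem 2.8.** *For every $H$, every cost vector and every integer $\alpha\ge2$, the tree $D$ grown with $F_\alpha$ satisfies*
$$\limsup_{n\to\infty}E\,\mathrm{err}(D)\le \mathrm{err}^*_{\rm cheap}+C\frac{\log\alpha}{\sqrt\alpha}.$$

**Proof.** Choose finitely many hyperplanes perpendicular to cheapest features, and a classifier $g$ constant on the cells of the resulting grid, with $\mathrm{err}(g)\le\mathrm{err}^*_{\rm cheap}+\delta$. By Lemma 2.7 and (4), the probability that $r_0(N_0)=0$ and $V_{N_0}$ meets one of these hyperplanes tends to zero.

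Label each unmixed leaf of $D_{N_0}$ by its majority class, and label each other leaf that avoids the hyperplanes by $g$. However the remaining leaves are labelled, the expected error on $S$ is at most $\delta+\mathrm{err}(g)+o(1)$.

The tree $D$ refines $D_{N_0}$ and uses majority labels, so its error on $S$ is no larger. Since $\delta$ is arbitrary, its expected training error is at most $\mathrm{err}^*_{\rm cheap}+o(1)$.

Every internal node of $D$ has size above $2\alpha$. By Lemma 2.3, the true and training errors differ by at most $2\Delta(C(\log\alpha)/\alpha)$. Lemma 2.4 finishes the proof. ∎

Nan et al. select $\alpha$ on validation data. We can now state the main theorem for that procedure.

**Theorem 2.9.** *For each $\alpha\in\{0,\dots,n\}$, grow a threshold-Pairs forest with between 1 and $n$ trees. Return the forest with the least error on $n_v$ independent validation examples, where $n_v/\log n\to\infty$. This rule is universally consistent if and only if $c(1)=\dots=c(m)$.*

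**Proof.** If two costs differ, Theorem 2.6(b) gives a distribution with Bayes error zero on which the expected error is eventually at least $\pi(1-\varepsilon)$.

If all costs are equal, then $\mathrm{err}^*_{\rm cheap}=\mathrm{err}^*$. Wherever a majority vote disagrees with the Bayes classifier, at least half of its trees do. The excess error of a forest is therefore at most twice the average excess error of its trees. By Theorem 2.8 and (2), the forest with a fixed threshold $\alpha\ge2$ has expected excess error at most $C(\log\alpha)^{1/2}\alpha^{-1/4}+o(1)$.

Apply Hoeffding's inequality to the $n(n+1)$ possible pairs $(\alpha,K)$. It shows that selection by validation adds at most $O(\sqrt{(\log n)/n_v})$ to the expected error. Let $n\to\infty$ and then $\alpha\to\infty$. ∎

### 2.5 Discussion of the Results

**Relation to the cost guarantee.** Our results do not contradict the max-cost bound of Nan et al. Reusing a feature is free, and one continuous feature separates any training set. The least max-cost of fitting an impure sample is therefore $c_{\min}$, whatever the labels are. A small max-cost gives no evidence that the right features were bought.

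**Tempered costs.** One might soften the weighting by using costs $c_n(t)$ that depend on $n$, such as $c(t)^{\gamma_n}$. The rule of Theorem 2.9 is then universally consistent exactly when $\max_t c_n(t)/\min_t c_n(t)\to1$.

Indeed, the proof of Theorem 2.6 applies along any subsequence with a fixed price gap. The proof of Lemma 2.7 uses cheapness only to deduce $R(t)<R(j)$ from $\sigma_t<\sigma_j$ at nodes of bounded size. The gains there are bounded integers, so a cost ratio tending to one suffices.

**No savings in the consistent case.** Suppose the costs are equal, $\alpha$ is fixed, and $2\delta\le H(Y=1\mid X)\le1-2\delta$. Write $\Delta=\Delta(1/(\beta N_0))$. The unmixed leaves of $D_{N_0}$ have $H$-measure at most $4\Delta/\delta$. By Lemma 2.7, the other leaves whose paths omit some feature have expected measure at most $2E\Delta+o(1)$. Since $N_0$ can be arbitrarily large, a test example acquires all $m$ features with probability tending to one.

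## 3 Conclusion and Future Work

We have shown that BudgetRF is universally consistent precisely when it has no cost differences to exploit. Its trees always match the best classifier on their cheapest features, but no such guarantee extends to a feature that costs more.

The analysis assumes two classes, a fixed dimension, a density and exact stump search. It gives no rate in $n$. It would be useful to find such rates, and to decide what changes when thresholds are sampled at random, as in the experiments of Nan et al.

## Appendix

We keep the notation of Section 2.4. The idea of the proof is that a feature which has been split many times behaves locally like noise. Any other cheapest feature then beats it with probability bounded away from zero. The main difficulty is that the nodes were selected using the same data, so we begin by controlling that selection.

**Patterns.** A *pattern* is a binary tree with a feature assigned to each internal node. For $M\ge1$, there are at most $(8m)^M$ patterns with at most $M$ internal nodes. To *run* a pattern, split each node by the pivot stump for its assigned feature, stopping at nodes of zero impurity.

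The *record* of a run consists of the labels, the weights, the identities and feature vectors of the pivots, and the leaf containing each point. For a fixed pattern we have the following property.

> **(P)** Given the record, the non-pivot points are independent. A class-$y$ point in leaf $G$ has the law of $X$ given $X\in G$ and $Y=y$.

To see this, note that $i$ is the pivot of a node $G$ exactly when $F(G_{\le i})\ge F(G_{>i})$ and $F(G_{<i})<F(G_{\ge i})$. These conditions, and the choice between the two pivot stumps, depend only on which points lie on each side of $i$. Once the pivots are fixed, a given record therefore occurs exactly when each other point lies in its prescribed box. This is a product event, which proves (P).

A pivot lying in a leaf is extreme in that leaf in some coordinate. Each leaf therefore contains at most $2m$ pivots.

To pass from fixed patterns to the pattern chosen by the algorithm, we use Jensen's inequality in the form

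$$E\max_\tau Z_\tau\le\log\sum_\tau Ee^{Z_\tau}. \tag{5}$$

**Flat Boxes.** Fix a nonempty proper subset $T$ of the features. Call a box $G$ *$\theta$-flat* if, for each $y$, the law of $X$ given $X\in G$ and $Y=y$ is within total variation $\theta$ of a product $\nu\otimes\nu_y$. Here $\nu$ is a density on the coordinates in $T$, common to both classes, and $\nu_y$ is a density on the other coordinates.

**Lemma A.1.** *For $N\ge N_0$ and $\theta\in(0,1)$ there is a $\rho$ such that, for all $n>N$,*
$$P\big(r_0(N)=0,\ \min_{j\in T}r_j(N)\ge\rho,\ V_N\text{ is mixed and not }\theta\text{-flat}\big)\le\theta+\frac2\delta E\Delta\Big(\frac1{\beta N}\Big).$$

**Proof.** Let $g_y$ be the density of the measure $H(X\in\cdot\,,Y=y)$. Choose non-negative functions $\tilde g_y$ of bounded support, constant on the cells of a finite grid, with $\|g_y-\tilde g_y\|_1\le\delta\theta^2/4$.

Suppose that a box $G$ meets no grid hyperplane perpendicular to a feature in $T$, and that

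$$\int_G|g_y-\tilde g_y|<\theta\int_Gg_y\qquad(y=0,1). \tag{6}$$

On $G$, each $\tilde g_y$ is constant in the coordinates in $T$. Normalizing these functions shows that $G$ is $\theta$-flat, with $\nu$ uniform.

The leaves of $D_N$ that violate (6) for a given $y$ have total class-$y$ probability at most $\delta\theta/4$. The mixed ones among them therefore contain at most a fraction $\theta/4+\Delta(1/(\beta N))/\delta$ of $S$. By (4), the grid hyperplanes account for probability at most $\theta/2$ once $\rho$ is large. ∎

**Winning by Chance.** For constants $A,\Gamma\ge1$ and an integer $W\ge1$, consider the following conditions on a node $U$ of size $s$.

- **(i)** $U$ is mixed.
- **(ii)** $\sum_{i\in U}w_i^3\le As$ and $\sum_{i\in U}w_i\mathbf 1\{w_i>W\}\le As/W!$, where the sums are over points.
- **(iii)** For every $j\in T$, the empirical distribution functions of feature $j$ in the two classes of $U$ differ by at most $\Gamma/\sqrt s$.

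**Lemma A.2.** *Given $A$, $\Gamma$ and $\delta$, there are $W$ and $q>0$ such that the following holds for all sufficiently large $s$. Let $U$ satisfy (i)–(iii), and let $t\notin T$. Draw the $t$-coordinates of its points independently, using an arbitrary continuous distribution function $\Psi_y$ for class $y$. Then, with probability at least $q$, we have $\sigma_t(U)<\sigma_j(U)$ for all $j\in T$.*

**Proof.** Let $a,b$ be the class counts of $U$. Put $a'=a-2\alpha$, $b'=b-2\alpha$ and $Q=ab/4-\alpha s/2$. For large $s$, both $a'$ and $b'$ lie in $[\delta s/2,s]$. If a stump has left counts $(a/2+u,\ b/2+v)$, direct expansion shows that its larger child impurity is

$$\big[Q+uv+|\varphi|/2\big]_+,\qquad\text{where }\varphi=b'u+a'v. \tag{7}$$

For $j\in T$, condition (iii) gives
$$uv\ge-\frac{ab}4\Big(\frac ua-\frac vb\Big)^2\ge-\frac{\Gamma^2s}{16}.$$
Thus $\sigma_j\ge Q-\Gamma^2s/16$, which is positive for large $s$. It suffices to find a stump on feature $t$ with $uv+|\varphi|/2\le-\Gamma^2s$.

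*A large fluctuation.* Choose $x_0$ with $\Psi_0(x_0)+\Psi_1(x_0)=1$. By symmetry between the classes, assume $\Psi_0(x_0)\ge1/2$. Put $z=2\sqrt{(\Gamma^2+W)/\delta}$, and let $\Omega$ be the event that the stump at $x_0$ has $u\ge z\sqrt s$ and $v\le-z\sqrt s$.

The variables $u$ and $-v$ are independent. Each stochastically dominates a sum $\frac12\sum\pm w_i$ over its class, with independent fair signs. These sums have variance at least $\delta s/4$. By (ii) and the Berry–Esseen theorem,

$$P(\Omega)\ge q_0-o(1),\qquad q_0=\Phi(-2z/\sqrt\delta)^2,$$

where $\Phi$ is the standard normal distribution function. The error term tends to zero as $s\to\infty$, uniformly in $U$, $\Psi_0$ and $\Psi_1$.

*Balancing the children.* As the threshold moves right, $\varphi$ increases from negative to positive. Consider the first stump with $\varphi\ge0$, and let $i^*$ be the last point on its left. Suppose that $\Omega$ holds and $w_{i^*}\le W$, so that $0\le\varphi\le Ws$.

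- If this stump lies at or to the right of $x_0$, then $u\ge z\sqrt s$. For large $s$ we have $\varphi\le b'u/2$, so $v=(\varphi-b'u)/a'\le-\delta u/4$.
- Otherwise $v\le-z\sqrt s$, and $u=(\varphi-a'v)/b'\ge\delta|v|/2$.

In both cases $uv\le-\delta z^2s/4=-(\Gamma^2+W)s$, so the stump has the required property.

*The crossing point is light.* Fix a point $i$ whose class has $\ell$ points. Condition on the other class's coordinates, on the sorted values in the class of $i$, and on the relative order of the other points of that class. The rank of $i$ within its class is then uniform on $\{1,\dots,\ell\}$.

Every example of this class adds the same amount $h\in\{a',b'\}$ to $\varphi$. Raising the rank of $i$ by one increases the value of $\varphi$ just before $i$ by at least $h$. We have $i=i^*$ only when this value lies in $[-w_ih,0)$. Hence $P(i^*=i)\le w_i/\ell$.

Cauchy–Schwarz with (i) and (ii) gives $\ell\ge\delta^2s/A$. Using (ii) again,

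$$P(w_{i^*}>W)\le\frac{A^2}{\delta^2W!}.$$

Since $q_0$ decreases only exponentially in $W$, we can choose $W$ so that this is at most $q_0/4$. Take $q=q_0/2$. ∎

**Proof of Lemma 2.7.** Suppose that the lemma fails for a cheapest feature $t$.

*Step 1: a long stretch of the path uses only heavily split features.* Pass to a subsequence of $n$ along which the probability in the lemma stays bounded away from zero. Pass to a further subsequence along which the law of the array $(r_j(N))_{0\le j\le m,\,N\ge N_0}$ converges weakly to some $P_\infty$. This is possible because a countable product of copies of $\{0,1,\dots,\infty\}$ is compact and metrizable.

Under $P_\infty$, each $r_j(N)$ is nonincreasing in $N$, and so is eventually equal to some value $r_j(\infty)$. For finite $n$, the condition $r_0(N)=0$ implies

$$\sum_{j\ge1}r_j(N)\ge\frac{\log(n/N)}{\log(1/\beta)}.$$

Under $P_\infty$ it therefore implies that some $r_j(N)$ is infinite. Hence there are a nonempty set $T$ of features with $t\notin T$, and an integer $\bar r$, such that

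$$\varepsilon:=P_\infty\big(r_0(\infty)=0,\ \ r_j(\infty)=\infty\text{ for }j\in T,\ \ r_j(\infty)\le\bar r\text{ for }j\notin T\big)>0.$$

Take integers $N'$, $N$ and $\rho$ with $\lfloor\beta N'\rfloor\ge N_0$ and $\beta N\ge N'$. Define

$$\begin{aligned}
\mathcal E&=\{r_0(N)=0,\ \ r_j(N)\ge\rho\text{ for }j\in T,\ \ r_j(N)\le\bar r\text{ for }j\notin T\},\\
\mathcal E'&=\mathcal E\cap\{r_j(\lfloor\beta N'\rfloor)=r_j(N)\text{ for all }j\in\{0,\dots,m\}\setminus T\}.
\end{aligned}$$

The event $\mathcal E$ is determined by the leaf of $D_N$ containing $I$. On $\mathcal E'$, every node from $V_N$ down to $V_{N'}$, inclusive, is mixed and is split on a feature in $T$.

Both events are open and closed in the product space, so their probabilities converge. Let $\eta(N')=P_\infty\big(r(\lfloor\beta N'\rfloor)\ne r(\infty)\big)$, which tends to zero as $N'\to\infty$. For every choice of $N$ and $\rho$,

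$$\lim_nP(\mathcal E')\ge\varepsilon-\eta(N'),\qquad \lim_nP(\mathcal E\setminus\mathcal E')\le\eta(N'). \tag{8}$$

We choose the parameters in the following order.

1. Set $A=48/\varepsilon$.
2. Take $\Gamma$ from Step 2 below, and then $W$ and $q$ from Lemma A.2.
3. Take $N'$ large, and then $N/N'$ large.
4. Set $\theta=e^{-N}/N$.
5. Take $\rho$ large enough for Lemma A.1 to apply at both $N$ and $N'$.

*Step 2: the features in $T$ have only small fluctuations.* Fix a pattern with at most $M'=n/(\beta N')$ internal nodes, and condition on its record. Consider a leaf of size $s\le N'$ that is mixed, is $\theta$-flat, and has $\sum w_i^3\le As$. These properties are determined by the record.

Fix $j\in T$ and a class. By (P), symmetrization and Doob's inequality, the centered weighted empirical process of feature $j$ over the non-pivot points has expected supremum at most $4\sqrt{As}$. The pivots have total weight at most $2m\sqrt{As}$. The two population distribution functions differ by at most $2\theta\le2/\sqrt s$. Each class has at least $\delta s$ examples, so Markov's inequality shows that (iii) fails with probability at most

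$$p=\frac m\Gamma\Big(2+\frac{2(4+2m)\sqrt A}{\delta}\Big).$$

Take $\Gamma$ large enough that $p<1$. By (P), these failures are independent across leaves. Their number $Z$ therefore satisfies $E\exp(Z\log(1/p))\le2^{M'+1}$. By (5), the expected maximum of $Z$ over all patterns is at most $M'\log(32m)/\log(1/p)$.

This bound applies in particular to the pattern of $D_{N'}$. The probability that $I$ lies in one of its failing leaves is thus at most $\log(32m)/(\beta\log(1/p))$. Choose $\Gamma$, depending only on $m$, $\delta$ and $\varepsilon$, to make this at most $\varepsilon/8$.

The remaining exceptional events are bounded as follows.

- By (1) and disjointness of the leaves, $V_{N'}$ violates (ii) with probability at most $6/A=\varepsilon/8$.
- The node $V_{N'}$ contains a pivot of $D_N$ with probability at most $N'/(\beta N)$.
- By Lemmas A.1 and 2.4, the probability that $\mathcal E'$ holds and $V_N$ or $V_{N'}$ is not $\theta$-flat is arbitrarily small when $N'$ is large.

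Consequently, for large $N'$ and $N/N'$,

$$P\big(\mathcal E',\ V_N\text{ is }\theta\text{-flat},\ V_{N'}\text{ satisfies (i)–(iii) and has no pivot of }D_N\big)\ge P(\mathcal E')-\varepsilon/2. \tag{9}$$

*Step 3: feature $t$ wins too often.* Fix a pattern with at most $M=n/(\beta N)$ internal nodes, together with a set of leaf positions. Run the pattern, and keep the selected leaves that are $\theta$-flat and have size at most $N$.

Inside each kept leaf, grow a *shadow tree*. This is GreedyTree restricted to the features in $T$ and stopped at the first nodes of size at most $N'$. Call a terminal shadow node $U$ *eligible* if $\beta N'<|U|\le N'$, it satisfies (i)–(iii), and it contains no pivot of the pattern. Say that $t$ *wins* at $U$ if $\sigma_t(U)<\sigma_j(U)$ for all $j\in T$. Define

$$Z=\sum_{U\text{ eligible}}\frac{|U|}{N'}\Big(\frac q2-\mathbf 1\{t\text{ wins at }U\}\Big).$$

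Given the record, the contributions of different kept leaves are independent by (P). In one kept leaf, replace the laws of the non-pivot points by the product laws in the definition of flatness. This changes their joint law by at most $N\theta$ in total variation.

Under the product laws, condition on all coordinates in $T$. This determines the shadow tree and its eligible nodes. The $t$-coordinates of the non-pivot points remain independent, with continuous laws that depend only on the class. By Lemma A.2, feature $t$ wins at the eligible nodes independently, each time with probability at least $q$.

For $x\in[0,1]$ we have $e^{xq/2}\big(1-q(1-e^{-x})\big)\le1$. The leaf's contribution therefore has exponential moment at most 1 under the product laws. It never exceeds $N$, so its exponential moment under the true laws is at most $1+N\theta e^N=2$. Thus $Ee^Z\le2^{M+1}$.

There are at most $(8m)^M2^{M+1}$ choices of a pattern and leaf positions. By (5), the expected maximum of $Z$ is at most $M\log(128m)$. Apply this to the pattern of $D_N$ and the leaves on which $\mathcal E$ holds, and multiply by $N'/n$:

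$$\frac q2\,P(I\text{ lies in an eligible node})-P(I\text{ lies in an eligible node where }t\text{ wins})\le\frac{N'\log(128m)}{\beta N}. \tag{10}$$

On $\mathcal E'$, the true path from $V_N$ to $V_{N'}$ uses only features in $T$, so it coincides with the shadow path. By (9), the first probability in (10) is at least $P(\mathcal E')-\varepsilon/2$.

Now suppose that $I$ lies in an eligible node $U$ where $t$ wins. Then $\mathcal E$ holds. If $\mathcal E'$ also held, we would have $U=V_{N'}$. Since $t$ is a cheapest feature, $R(t)<R(j)$ at $U$ for all $j\in T$. The node $V_{N'}$ would then be split on a feature outside $T$, contrary to $\mathcal E'$. The second probability in (10) is therefore at most $P(\mathcal E\setminus\mathcal E')$.

Let $n\to\infty$ along the subsequence and use (8). We obtain

$$\frac q2\Big(\frac\varepsilon2-\eta(N')\Big)-\eta(N')\le\frac{N'\log(128m)}{\beta N}.$$

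The constants $q$ and $\varepsilon$ do not depend on $N'$ or $N$. For large $N'$ the left side exceeds $q\varepsilon/8$, while the right side is arbitrarily small for large $N/N'$. This contradiction proves the lemma. ∎
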